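# A Short Proof for the Non-stochastic Low Rank Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that repeatedly picks one entry of a changing non-negative rank-1 matrix and sees only that entry. The Low Rank Bandit (LRB) algorithm runs one copy of Exp3 on the $K$ rows and another on the $L$ columns. Its existing analysis expands the regret symmetrically and rescales the regret of each learner. We replace this with a two-line inequality that rescales only one of them. The result is an $n$-step regret bound of $3\sqrt{nK\log K}/\Delta+3\sqrt{nL\log L}$, where $\Delta$ bounds the column values from below. This bound is sharper than the existing one and needs half of its assumptions. The proof is self-contained, including the analysis of Exp3. We also show that the bound is tight for LRB up to a constant factor.

## 1 Introduction

This paper revisits the regret of LRB, introduced in *Non-stochastic Low Rank Bandit* [Anonymous, n.d.], which we call the source paper. At time $t$, a row learner picks $i_t$, a column learner picks $j_t$, and both are paid $u_t(i_t)v_t(j_t)$. Rows may stand for advertisements, for instance, and columns for their positions on a page. Each learner competes with its own best arm while the choices of the other are held fixed. The difficulty is to deduce that together they compete with the best pair.

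Theorem 1 of the source paper appears in two forms. Its displayed statement is $R(n)=O((\sqrt L+\sqrt K)\,n/\Delta_{\rm gap})$, where $\Delta_{\rm gap}\in(0,1]$ is a reward gap. This holds for every algorithm, since $R(n)\le n$. The substantive form, developed in its proof and the discussion that follows, is

$$R(n)=\tilde O\!\left(\frac{(\sqrt L+\sqrt K)\sqrt n}{\Delta}\right). \tag{1}$$

Here $\Delta$ is a lower bound on the entries of $u_t$ and $v_t$. The notation $\tilde O$ hides the factors $\sqrt{\log K}$ and $\sqrt{\log L}$ of Exp3, which the source paper leaves out. We take (1) as the statement to be proved.

Our proof rests on one observation. Move from the chosen entry to the best entry by changing the column first and the row second. The gain from the first move is exactly the regret of the column learner, so only the second move needs an estimate.

We make two contributions. First, we give a shorter proof of (1), with weaker assumptions and no factor $1/\Delta$ on the column term. Second, we check that nothing is lost by reading the theorem as (1). For the Exp3 algorithm used in the source paper, the logarithm cannot be removed, and $\Delta$ cannot be replaced by $\Delta_{\rm gap}$.

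Sections 2 to 4 fix the notation, the model and the algorithm. Section 5 contains the entire proof. Section 6, which the proof does not use, gives the lower bound. Section 7 discusses earlier work and Section 8 concludes.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Exp3 [Auer *et al.*, 2002] on $K$ arms has a parameter $\gamma\in(0,1]$. Put $\eta=\gamma/K$. The algorithm starts from weights $w_1(i)=1$ and at time $t$ draws $i_t$ from

$$p_t(i)=(1-\gamma)\frac{w_t(i)}{W_t}+\eta,\qquad W_t=\sum_{i=1}^K w_t(i).$$

On receiving a reward $r_t\in[0,1]$, it multiplies the weight of arm $i_t$ by $e^{z_t}$, where

$$z_t=\eta r_t/p_t(i_t)\in[0,1].$$

The other weights do not change. The *standard tuning* is $\gamma=\min\{1,\sqrt{K\log K/n}\}$.

## 3 Setting

Let $K,L\ge2$. At time $t$ the environment selects $u_t\in[0,1]^K$ and $v_t\in[0,1]^L$, possibly at random and depending on the past. Let $\mathcal F_t$ consist of the past together with $u_t$ and $v_t$. Without seeing these vectors, the learner picks $(i_t,j_t)\in[K]\times[L]$. It observes $r_t\in[0,1]$, where

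$$\mathbb E[r_t\mid\mathcal F_t,i_t,j_t]=u_t(i_t)v_t(j_t).$$

The expected $n$-step regret is

$$R(n)=\sum_{t=1}^n\mathbb E\big[u_t(1)v_t(1)-u_t(i_t)v_t(j_t)\big].$$

We assume that for some $\Delta\in(0,1]$ and all $t,i,j$,

$$u_t(i)\le u_t(1)\qquad\text{and}\qquad v_t(j)\ge\Delta. \tag{2}$$

The proof in the source paper treats the case $r_t=u_t(i_t)v_t(j_t)$. It assumes that $(1,1)$ is always the largest entry and that both vectors are bounded below by $\Delta$. This amounts to (2) together with its mirror image, $v_t(j)\le v_t(1)$ and $u_t(i)\ge\Delta$. We do not need the mirror image.

## 4 Algorithm

We analyze LRB unchanged. It keeps a $K$-armed bandit algorithm `RowAlg` and an $L$-armed bandit algorithm `ColAlg`.

**Algorithm 1** LRB [Anonymous, n.d.]. For $t=1,\dots,n$:

1. `RowAlg` draws $i_t$ and `ColAlg` draws $j_t$, independently given $\mathcal F_t$.
2. The pair $(i_t,j_t)$ is played.
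3. Each algorithm receives $r_t$ as the reward of the arm it drew.

The regrets of the two learners in their own bandit problems are

$$R_{\rm row}=\sum_{t=1}^n\mathbb E\big[(u_t(1)-u_t(i_t))\,v_t(j_t)\big],\qquad R_{\rm col}=\sum_{t=1}^n\mathbb E\big[u_t(i_t)\,(v_t(1)-v_t(j_t))\big].$$

## 5 Analysis

**Theorem 1.** *Assume (2), and run LRB with two copies of Exp3, each with its standard tuning. Then*

$$R(n)\le\frac{3\sqrt{nK\log K}}{\Delta}+3\sqrt{nL\log L}.$$

*In particular, (1) holds.*

*Proof.* Drop the index $t$. By (2), $u(1)-u(i)\ge0$ and $v(1)\le1\le v(j)/\Delta$. Hence

$$\begin{aligned}
u(1)v(1)-u(i)v(j)&=(u(1)-u(i))\,v(1)+u(i)\,(v(1)-v(j))\\
&\le(u(1)-u(i))\,v(j)/\Delta+u(i)\,(v(1)-v(j)).
\end{aligned}$$

Summing over time and taking expectations gives

$$R(n)\le R_{\rm row}/\Delta+R_{\rm col}. \tag{3}$$

What remains is the usual Exp3 guarantee, $R_{\rm row}\le3\sqrt{nK\log K}$, and its analogue for columns. For completeness we include the argument of Auer *et al.* [2002].

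If $\gamma=1$, then $R_{\rm row}\le n\le\sqrt{nK\log K}$. Otherwise, use $\log(1+x)\le x$, and $e^z-1\le z+z^2$ on $[0,1]$, to get

$$(1-\gamma)\log\frac{W_{t+1}}{W_t}\le(1-\gamma)\frac{w_t(i_t)}{W_t}(e^{z_t}-1)\le p_t(i_t)(z_t+z_t^2)\le\eta r_t+\frac{\eta^2}{p_t(i_t)}. \tag{4}$$

Let $G=\sum_t\mathbb E[u_t(1)v_t(j_t)]\le n$. Since $i_t$ and $j_t$ are independent given $\mathcal F_t$,

$$\mathbb E\log W_{n+1}\ge\mathbb E\log w_{n+1}(1)=\sum_t\mathbb E\big[z_t\mathbf 1\{i_t=1\}\big]=\eta G.$$

Sum (4) and take expectations. As $W_1=K$ and $\mathbb E[1/p_t(i_t)]=K$, we obtain

$$(1-\gamma)(\eta G-\log K)\le\eta\sum_t\mathbb E r_t+\eta\gamma n.$$

Therefore

$$R_{\rm row}=G-\sum_t\mathbb E r_t\le2\gamma n+\frac{K\log K}{\gamma}=3\sqrt{nK\log K}.$$

This calculation did not use (2), so it applies to `ColAlg` with $L$ in place of $K$. Substituting both bounds into (3) proves the theorem. $\square$

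**Discussion 1.** The plan of charging the regret to the two learners comes from the source paper, which also finishes with the Exp3 guarantee. The simplification is in the reduction, the only part specific to this problem. The source paper doubles the regret, inserts two cross terms, and regroups the resulting four products as

$$(u(1)+u(i))(v(1)-v(j))+(v(1)+v(j))(u(1)-u(i)).$$

Neither summand is the regret of a learner. Each must be rescaled, and each rescaling needs its own sign condition and its own lower bound on the entries. We insert one cross term and rescale once. This removes the symmetric identity, two of the four assumptions, and the factor $1/\Delta$ on the column term. Under all four assumptions, we may transpose the matrix and put $1/\Delta$ on the smaller dimension.

Inequality (3) holds for any two learners. For example, the Poly INF algorithm of Audibert and Bubeck [2010] has expected regret $O(\sqrt{Kn})$ against each fixed arm, for adaptively chosen rewards in $[0,1]$. Using it in place of Exp3 gives $R(n)=O(\sqrt{Kn}/\Delta+\sqrt{Ln})$, with no logarithms.

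## 6 Tightness

One noiseless instance shows that Theorem 1 has the right form.

**Proposition 1.** *Let $0<\Delta\le1/4$, $K=L\ge16/\Delta^2$ and $n\ge K\log K/\Delta^2$. Let $u_t=v_t=(1,\Delta,\dots,\Delta)$ and $r_t=u_t(i_t)v_t(j_t)$ for all $t$. Then LRB with two copies of Exp3 satisfies*

*(a) $R(n)\ge\frac{3}{64}\sqrt{nK\log K}/\Delta$ under the standard tuning;*

*(b) $R(n)\ge\frac17\sqrt{nK\log K/\Delta}$ for every choice of the two parameters in $(0,1]$.*

*Proof.* Let $g$ be the larger of the two parameters. Let $S_t$ be the sum of the weights that the two learners give to arm 1, so $S_1=2$. Let $\tau$ be the first time at which $S_t>\Delta K$.

All weights are at least 1, so $p_t(1)\le w_t(1)/K$, and likewise for columns. Thus on $\{t<\tau\}$ each learner picks arm 1 with probability at most $\Delta$. The conditional means of $u_t(i_t)$ and $v_t(j_t)$ are then at most $2\Delta$, and the conditional regret of step $t$ is at least $1-4\Delta^2\ge3/4$.

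Since $e^z\le1+2z$ on $[0,1]$, on the same event we have

$$\mathbb E[w_{t+1}(1)\mid\mathcal F_t]\le w_t(1)\big(1+2\eta\,\mathbb E[v_t(j_t)\mid\mathcal F_t]\big)\le w_t(1)\,e^{4g\Delta/K},$$

and likewise for columns. Hence $\mathbb E S_{\min\{t,\tau\}}\le2e^{4g\Delta(t-1)/K}$. Put $T=K\log K/(8g\Delta)$. For $t-1\le T$, Markov's inequality gives $\mathbb P(\tau\le t)\le2\sqrt K/(\Delta K)\le1/2$. No step has negative regret, so

$$R(n)\ge\tfrac38\min\{n,T\}. \tag{5}$$

Under the standard tuning, $T=\sqrt{nK\log K}/(8\Delta)\le n$, which proves (a).

If $T>n$, then (b) follows from (5) and $n\ge\sqrt{nK\log K/\Delta}$. Suppose that $T\le n$. Uniform exploration alone gives $R(n)\ge g(1-1/K)(1-\Delta)n\ge gn/2$. Multiplying this by (5) yields $R(n)^2\ge3nK\log K/(128\Delta)$, which proves (b). $\square$

**Discussion 2.** Part (a) matches Theorem 1 up to a constant factor. Part (b) with $\Delta=1/4$ shows that no choice of the parameters removes $\sqrt{\log K}$. Part (b) with $\Delta=4/\sqrt K$ gives regret $\Omega(K^{3/4}\sqrt n)$, although every suboptimal entry has gap at least $3/4$. So (1) becomes false if $\Delta$ is replaced by $\Delta_{\rm gap}$. These lower bounds concern LRB with Exp3, not arbitrary algorithms.

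## 7 Related Work

The closest work is the source paper, to which the algorithm and the bound (1) are due. We know of no other proof of (1). Three further lines of research are relevant.

**Rank-1 and Factored Bandits:** Katariya *et al.* [2017] introduced stochastic rank-1 bandits. They split the regret of an elimination algorithm into row and column components, and they study spike instances like that of Proposition 1. Kveton *et al.* [2017] extend the approach to higher rank. Changing one coordinate at a time is a standard telescoping device, and we do not claim it as new. Zimmert and Seldin [2018] use it in stochastic factored bandits to bound the regret of an action from below. For the upper bound they introduce a problem-dependent constant, whose role is played by $1/\Delta$ in (3). Lykouris *et al.* [2020] study fixed arm qualities multiplied by an adversarial scalar, which resembles the problem faced by the row learner.

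**Independent Learners in Games:** Inequality (3) turns individual regret guarantees into a joint one through a pointwise inequality. This is the pattern of the smoothness arguments of Roughgarden [2015]. Li *et al.* [2026] analyze independent gradient bandit learners on a fixed table of common rewards, including tables in which each player has a dominant arm.

**Adversarial Bandits:** Exp3 and the potential argument (4) are due to Auer *et al.* [2002]. Audibert and Bubeck [2010] removed the logarithmic factor by changing the algorithm. Bounding regret from below by the cost of forced exploration, as in Proposition 1(b), is a familiar step; see, for example, Maiti *et al.* [2025].

## 8 Conclusions

The regret bound of LRB follows from the Exp3 guarantee by one telescoping step and one inequality. The argument needs only a row that is always best and a lower bound on the column values. The resulting bound is tight under the standard tuning. We have not determined the best dependence on $\Delta$ when Exp3 is tuned with knowledge of $\Delta$. Our results place it between $1/\sqrt\Delta$ and $1/\Delta$.

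## References

Anonymous. Non-stochastic low rank bandit. Manuscript, author names withheld, n.d.

Jean-Yves Audibert and Sébastien Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11:2785–2836, 2010.

Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Sumeet Katariya, Branislav Kveton, Csaba Szepesvári, Claire Vernade, and Zheng Wen. Stochastic rank-1 bandits. In *AISTATS*, 2017. arXiv:1608.03023.

Branislav Kveton, Csaba Szepesvári, Anup Rao, Zheng Wen, Yasin Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. *arXiv preprint arXiv:1712.04644*, 2017.

Mingxiao Li, Wenhai Lai, and Hongyu Wang. Characterizing oblivious common-reward multi-player bandits: Universal stationarity, coordination traps, and certified global rates. *arXiv preprint arXiv:2610.29673*, 2026.

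Thodoris Lykouris, Vahab Mirrokni, and Renato Paes Leme. Bandits with adversarial scaling. *arXiv preprint arXiv:2003.02287*, 2020.

Arnab Maiti, Zhiyuan Fan, Kevin Jamieson, Lillian J. Ratliff, and Gabriele Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. *arXiv preprint arXiv:2504.00461*, 2025.

Tim Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), Article 32, 2015.

Julian Zimmert and Yevgeny Seldin. Factored bandits. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1807.01488.
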